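# Belief Propagation with a one-dimensional test determines the positive local entropy of the Gaussian binary perceptron

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entropy-driven search uses Belief Propagation (BP) to estimate the number of solutions around a reference configuration, which has itself been chosen by looking at the instance. We study this estimate for the binary perceptron with Gaussian patterns, at any load $\alpha<1$. We introduce an explicit one-dimensional test on the magnetizations. With high probability, simultaneously for all $2^N$ reference configurations and all distances, the local entropy equals the largest Bethe entropy of an approximate BP fixed point that passes the test. Both quantities are truncated at zero, and equality holds up to arbitrarily small errors in entropy and distance. The local entropy counts exact solutions, while BP is taken in its large-$N$ form with slightly smoothed constraints. Replica symmetry is not assumed. We also show that, for any constraint satisfaction problem on binary variables, reweighting by the local entropy with a positive integer exponent makes the solutions around a typical reference configuration replica symmetric.

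## I. Introduction

In random constraint satisfaction problems (CSPs), the solutions found by algorithms can be very different from typical ones. The binary perceptron is the standard example. Its typical solutions are isolated [3, 4], and simple heuristics nevertheless solve it at high load. Baldassi, Ingrosso, Lucibello, Saglietti and Zecchina attributed this to rare dense regions, detected by the *local entropy*: the logarithm of the number of solutions at a given distance from a reference configuration $\tilde x$ [2]. In [1] they made this quantity the objective of a solver, Entropy-driven Monte Carlo (EdMC).

Both the solver and the theory in [1] rest on a hypothesis of simplicity for the solutions around $\tilde x$. The solver replaces the local entropy by its BP estimate. The replica computation breaks the symmetry among reference configurations but keeps it among the surrounding solutions. The validity of the cavity approximation was left to be assessed problem by problem.

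There are three obstacles to such an assessment. First, $\tilde x$ is optimized on the instance, so the external fields are not independent of the disorder. Second, one cannot assume replica symmetry for every $\tilde x$ that a search might visit. Third, the constraints are hard, and a count of almost-solutions need not say anything about solutions.

Here we overcome these obstacles for the Gaussian perceptron. The result is a single-instance formula for the whole local entropy landscape, wherever it is positive.

Sec. I A gives the definitions, Sec. II states the results and compares them with earlier work, and Sec. III discusses them. The proofs are in three Appendices. Appendix A treats the BP functional and the test, Appendix B the perceptron, and Appendix C general CSPs.

### A. Local entropy and its Bethe estimate

#### 1. The binary perceptron

Let $G$ be an $M\times N$ matrix of independent standard Gaussians, with $M=\lfloor\alpha N\rfloor$, and put $A=G/\sqrt N$. A *solution* is an $x\in\{\pm1\}^N$ with $Ax\ge0$. We take $0<\alpha<1$, which contains the whole satisfiable phase [6]. For $\tilde x\in\{\pm1\}^N$ and a set $I$ of overlaps, the truncated local entropy is
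$$
\mathscr S(\tilde x,I)=\frac1N\log\max\Big(1,\ \#\{\text{solutions }x:\ \tilde x\cdot x/N\in I\}\Big).
$$

#### 2. Bethe entropy and BP fixed points

Let $\Phi$ be the Gaussian distribution function and $z$ a standard Gaussian. Given a smoothing $\sigma\in(0,1]$, set
$$
u(t)=\log\Phi(t/\sigma),\qquad f_v(\omega)=\log\Phi\big(\omega/\sqrt{v+\sigma^2}\big).
$$
For $a\in\mathbb R$ and $v\in[0,1]$, let $b=b(a,v)$ be the unique solution of $b=f_v'(a-vb)$. Put $\omega=a-vb$ and
$$
\mathcal E(a,v)=f_v(\omega)+vb^2/2 .
$$
To magnetizations $m\in[-1,1]^N$ we attach $a=Am$, $v=1-|m|^2/N$, and the corresponding $b_\mu,\omega_\mu$. Let $s(t)$ be the entropy of a spin with mean $t$. The *Bethe entropy* is
$$
T(m)=\frac1N\sum_i s(m_i)+\frac1N\sum_\mu\mathcal E(a_\mu,v).
$$
We call $m$ a *$\delta$-fixed point* for $(\tilde x,\gamma)$ if
$$
\frac1N\sum_i\Big|\tanh^{-1}m_i-\gamma\tilde x_i-(A^{\top}b)_i+\frac{m_i}N\sum_\mu f_v''(\omega_\mu)\Big|\le\delta. \tag{1}
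$$
These are the stationarity equations of $NT(m)+\gamma\tilde x\cdot m$. They are the usual large-$N$, or Thouless–Anderson–Palmer (TAP), form of BP [5], with $\sigma^2$ added to the cavity variance.

#### 3. The test

Define
$$
\ell_\mu(t)=u(a_\mu+t)-b_\mu t-\mathcal E(a_\mu,v),\qquad D_{\mu,p}(t)=\mathbb E\,e^{\ell_\mu(t+\sqrt{v-p}\,z)}\quad(0\le p\le v).
$$
The patterns contribute
$$
\Psi_\mu(p)=\mathbb E\big[(D_{\mu,p}\log D_{\mu,p})(\sqrt p\,z)\big],\qquad \bar\Psi=\frac1N\sum_\mu\Psi_\mu .
$$
For the spins, let $x_i=\pm1$ have mean $m_i$, and put
$$
\psi(r)=\frac1N\sum_i\mathrm{KL}\big(\sqrt r\,(x_i-m_i)+z\,\big\|\,z\big),\qquad\psi^*(p)=\sup_{r\ge0}\big[rp/2-\psi(r)\big].
$$
The *defect* of $m$ is
$$
\Delta(m)=\sup_{0\le p\le v}\big[\bar\Psi(p)-\psi^*(p)\big]\ \ge 0,
$$
and $m$ *passes the test* at level $\delta$ if $\Delta(m)\le\delta$.

The inequality $\bar\Psi\le\psi^*$ joins two familiar conditions. At order $p^2$ it gives the stability condition
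$$
\frac1N\sum_i(1-m_i^2)^2\cdot\frac1N\sum_\mu f_v''(\omega_\mu)^2\le1 .
$$
At $p=v$ it is the condition of non-negative entropy used in [3].

## II. Results

### A. Perceptron

**Theorem 1.** *Fix $\alpha\in(0,1)$ and $\varepsilon\in(0,1/3)$. For every sufficiently small $\sigma>0$ there is $\delta_0>0$ such that, for every $\delta\in(0,\delta_0]$, the following holds with probability tending to one, simultaneously for all $\tilde x\in\{\pm1\}^N$.*

*(a) If $m\in[-1,1]^N$ has $\Delta(m)\le\delta$, and $S=\tilde x\cdot m/N$, then*
$$
\mathscr S(\tilde x,[S-\varepsilon,S+\varepsilon])\ge T(m)-\varepsilon .
$$

*(b) If some solution has overlap $S$ with $\tilde x$, then there are $|\gamma|\le64/\varepsilon^2$ and a $\delta$-fixed point $m$ for $(\tilde x,\gamma)$ with*
$$
\Delta(m)\le\delta,\qquad|\tilde x\cdot m/N-S|\le\varepsilon,\qquad T(m)\ge\mathscr S(\tilde x,\{S\})-\varepsilon .
$$

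There are only $N+1$ possible overlaps, so the following consequences hold on the same event, for large $N$.

1. **The landscape.** Let $\mathscr B(\tilde x,I)$ be the supremum of $\max(T(m),0)$ over $\delta$-fixed points, for any $\gamma$, that pass the test and have overlap in $I$. Set it to zero if there are none. With $I^\varepsilon$ the closed $\varepsilon$-neighborhood of $I$,
$$
\mathscr S(\tilde x,I)\le\mathscr B(\tilde x,I^\varepsilon)+2\varepsilon,\qquad\mathscr B(\tilde x,I)\le\mathscr S(\tilde x,I^\varepsilon)+\varepsilon .
$$
No concavity in $S$ is required. The formula therefore covers overlaps that cannot be selected by tuning $\gamma$ in the Gibbs measure.

2. **The EdMC objective.** Suppose the instance is satisfiable and $\gamma\ge0$. Let $F(\tilde x,\gamma)=N^{-1}\log\sum_{x\text{ solution}}e^{\gamma\tilde x\cdot x}$, and let $S_{\max}$ be the overlap of $\tilde x$ with a nearest solution. Then $F(\tilde x,\gamma)$ is within $(4+\gamma)\varepsilon$ of
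$$
\max\Big\{\gamma S_{\max},\ \sup_{\Delta(m)\le\delta,\ T(m)\ge2\varepsilon}\big[T(m)+\gamma\,\tilde x\cdot m/N\big]\Big\}.
$$
The lower bound is (a). For the upper bound, apply (b) when the dominant overlap has entropy above $3\varepsilon$.

3. **The densest regions.** With the tolerances of item 1, $\max_{\tilde x}\mathscr S(\tilde x,[S,1])$ is the supremum of $\max(T(m),0)$ subject to $\Delta(m)\le\delta$ and $\sum_i|m_i|\ge SN$. This follows by taking $\tilde x=\operatorname{sign}m$.

#### Comparison with earlier results

Replica symmetric formulas and bounds for the perceptron have been proved without fields adapted to the instance [7, 8]. A recent preprint [9] gives the limiting free energy for bounded potentials at positive temperature. For the symmetric perceptron, [10] evaluates the local entropy around typical high-margin solutions as $\alpha\to0$, under a concentration assumption. These results do not describe the landscape at all $\tilde x$.

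The closest work is the generalized TAP theory of Subag [11] and of Chen, Panchenko and Subag [12]. For mixed $p$-spin models at positive temperature, [12, Cor. 3] expresses the free energy as a constrained maximum of the classical TAP functional, using the Parisi theory. Subag [13] obtains the Onsager correction for multi-species spherical models, assuming convergence of their free energies.

From [11, 12] we borrow the idea that the free energy of many orthogonal replicas concentrates uniformly in their center. Our test comes from the formula of Barbier et al. [14] for generalized linear models. We prove the inhomogeneous version that we need by the Hamilton–Jacobi method of Mourrat and coauthors [15]. The final repair of almost-solutions follows [16].

Two further steps carry the proof.

- An information inequality bounds the quenched free energy below by the sum of the cavity increments of the *complete* system. Small overlaps at the given load then make the Bethe value exact (Proposition 8). No Parisi formula is needed.
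- The BP equations bound the derivative of the entropy with respect to the margin, uniformly in $\sigma$ (Lemma 11). This lets us pass to exact solutions at the same margin.

### B. Extension: replica symmetry for general CSPs

Let $\mathcal X\subseteq\{\pm1\}^N$ be any nonempty set, for example the solutions of a $K$-SAT formula. Let $\langle\cdot\rangle_{\tilde x}$ be the average over $\mathcal X$ with weights $e^{\gamma\tilde x\cdot x}$, and let $\mathcal N(\tilde x)$ be the sum of these weights. The ensemble of [1] draws $\tilde x$ with probability proportional to $\mathcal N(\tilde x)^y$.

**Theorem 2.** *For $\gamma>0$ and integer $y\ge1$ there is $C(\gamma,y)$ such that, for every $N$ and $\mathcal X$,*
$$
\mathbb E_{\tilde x}\,\frac1{N^2}\sum_{i,j}\big(\langle x_ix_j\rangle_{\tilde x}-\langle x_i\rangle_{\tilde x}\langle x_j\rangle_{\tilde x}\big)^2\le\frac{C(\gamma,y)}{\sqrt N}.
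$$

This is related to the decoupling produced by side information [17], but it needs no perturbation and no average over $\gamma$.

## III. Discussion

Theorem 1 gives a precise form to the hypothesis behind EdMC. Once the test is passed, a Bethe entropy above $\varepsilon$ certifies exponentially many exact solutions, however $m$ and $\tilde x$ were found. Conversely, every dense region has such a certificate, and it can be taken to be an approximate BP fixed point. Replica symmetry breaking can affect which $m$ is best, but it requires no correction to the entropy of that state.

We do not prove that iterating BP finds the best fixed point, or that EdMC runs in polynomial time. We also do not evaluate the maximum in item 3. Theorem 1 is proved for Gaussian patterns, whereas [1] uses binary ones. Its analogues for binary patterns and for $K$-SAT are left open.

## Appendix A: Belief Propagation and the test

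Constants $C,c>0$ depend only on $\alpha,\sigma,\varepsilon$ unless stated otherwise. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. We use three standard facts [18].

- **(F1)** If $\nu$ has a log-concave density relative to the standard Gaussian, then $\mathrm{Var}_\nu\Lambda\le\mathbb E_\nu|\nabla\Lambda|^2$ and $W_2(\nu',\nu)^2\le2\,\mathrm{KL}(\nu'\|\nu)\le\mathbb E_{\nu'}|\nabla\log\frac{d\nu'}{d\nu}|^2$.
- **(F2)** Under the standard Gaussian, $\mathbb Ee^{t(\Lambda-\mathbb E\Lambda)}\le\mathbb Ee^{2t^2|\nabla\Lambda|^2}$.
- **(F3)** A law $Q$ on $\{\pm1\}^N$ can be coupled to a product law $\pi$ with mean Hamming distance at most $\sqrt{N\,\mathrm{KL}(Q\|\pi)}$.

### 1. Scalar functions

The function $\log\Phi$ has second derivative in $(-1,0)$ and bounded third and fourth derivatives. Hence $1+vf_v''\ge\sigma^2/2$, and $b>0$ is well defined. Using $\partial_vf_v=\frac12(f_v''+f_v'^2)$, and evaluating derivatives of $f_v$ at $\omega$, we find
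$$
\partial_a\mathcal E=b,\qquad\partial_v\mathcal E=\tfrac12f_v'',\qquad\partial_ab=\frac{f_v''}{1+vf_v''},\qquad\partial_vb=\frac{f_v'''}{2(1+vf_v'')},
$$
$$
\partial_v^2\mathcal E=\tfrac14f_v''''+\tfrac12f_v''^2-\tfrac v2f_v'''\,\partial_vb .
$$
Thus $\mathcal E$ has bounded Hessian, is increasing and concave in $a$, and satisfies $\mathcal E(a,v)\le\mathcal E(a,0)=u(a)\le0$. Since $b(a,0)=u'(a)$, we also have, uniformly in $a$ and $v$,
$$
|\ell(0)|+|\ell'(0)|\le C,\qquad-C\le\ell''\le0,\qquad|\partial_a\ell(t)|+|\partial_v\ell(t)|\le C(1+|t|).\tag{A1}
$$

By the choice of $b$, the function $e^{\ell(\sqrt v z)}$ is a probability density relative to the Gaussian, and under it both $z$ and $\ell'(\sqrt vz)$ are centered.

Tilt a Brownian motion $B$ by $e^{\ell(B_v)}$. Then $(\log D_p)'(B_p)$ is a martingale, and its second moment is $2\Psi'(p)$. So $\Psi$ is convex, nondecreasing and $C$-Lipschitz, with $\Psi(0)=0$. We extend it linearly beyond $v$.

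**Lemma 3.** *If $\zeta\sim N(0,\Gamma)$ in $\mathbb R^k$ and $\|\Gamma\|\le9$, then*
$$
\Big|\log\mathbb E\,e^{\sum_j\ell(\zeta_j)}\Big|\le C\sqrt{k\,\|\Gamma-vI\|_*}.
$$

*Proof.* Put $V(\zeta)=\sum_j\ell(\zeta_j)$, $R=\Gamma^{1/2}$ and $R_0=\sqrt vI$. Then $\|R-R_0\|_F^2\le\|\Gamma-vI\|_*\le9k$. Let $\nu$ and $\nu_0$ be the standard Gaussian tilted by $e^{V(Rg)}$ and $e^{V(R_0g)}$. The logarithm in the statement equals
$$
\mathbb E_{\nu_0}[V(Rg)-V(R_0g)]+\mathrm{KL}(\nu_0\|\nu).
$$
Under $\nu_0$, each of $g$ and $\nabla V(R_0g)$ has independent centered entries of bounded variance. By (A1), the first term has modulus at most $C\sqrt k\|R-R_0\|_F$. By (F1), the second is at most
$$
\mathbb E_{\nu_0}\big|R(\nabla V(Rg)-\nabla V(R_0g))\big|^2+\mathbb E_{\nu_0}\big|(R-R_0)\nabla V(R_0g)\big|^2\le C\|R-R_0\|_F^2.\qquad\square
$$

### 2. A planted model

Fix $m$, put $v=1-|m|^2/N$, and take *arbitrary* reals $a_1,\dots,a_M$ with $M\le N$. These data determine $\ell_\mu$ and $\Delta$. All errors $o(1)$ in this section are uniform in the data.

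Draw $x$ from the product law $\pi_m$ with mean $m$, and put $w=x-m$. Given $x$, draw independent rows $g^\mu$ with density, relative to the standard Gaussian,
$$
\rho_\mu(g|x)=\exp\big[\ell_\mu(g\cdot w/\sqrt N)-c_\mu(|w|^2/N)\big].
$$
The normalization $c_\mu$ is $C$-Lipschitz on $[0,4]$, and $c_\mu(v)=0$. We also observe $O_r=rw+B_r$, where $B$ is a Brownian motion in $\mathbb R^N$. Set
$$
Z_{j,r}=\sum_x\pi_m(x)\,e^{w\cdot O_r-r|w|^2/2}\prod_{\mu\le j}\rho_\mu(g^\mu|x),\qquad K_j(r)=\frac1N\mathbb E\log Z_{j,r}.
$$
Then $NK_j(r)$ is the relative entropy of the data with respect to pure noise, and $K_0=\psi$.

**Concentration.** Let $r$ be bounded. The gradient of $\log Z_{j,r}$ in $(G,O_r/\sqrt r)$ has norm at most $C(\sqrt N+\|G\|)$. Given $x$, the matrix $G$ is a rank-one modification of a Gaussian matrix, and $\mathbb E\|G\|^2\le CN$. By (F1), the conditional variance of $\log Z_{j,r}$ is at most $CN$.

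By (F1) and (A1), the laws of one row given $x$ and given $x'$ are at $W_2$ distance at most $C|x-x'|/\sqrt N$. Therefore $k(x)=\mathbb E[\log Z_{j,r}\mid x]$ satisfies
$$
|k(x)-k(x')|\le C\sqrt N\,|x-x'|.\tag{A2}
$$
Applying (F3) to $\pi_m$ conditioned on either side of a median of $k$ gives
$$
\mathbb E|\log Z_{j,r}-\mathbb E\log Z_{j,r}|\le CN^{3/4}.\tag{A3}
$$

**Derivatives.** Let $\hat w$ and $\mathrm{Cov}$ be the posterior mean and covariance of $w$, and put $\hat p=|\hat w|^2/N$. The Gaussian channel identities [19] give
$$
K_j'=\tfrac12\mathbb E\hat p,\qquad K_j''=\frac1{2N}\mathbb E\|\mathrm{Cov}\|_F^2 .
$$
In particular $\psi(r)\le r^2/4$. The quantity $v-2K_j'(r)$ is the minimal risk for a bounded loss. The joint laws of signal and normalized data at $r$ and $r'$ are within $\sqrt N|\sqrt r-\sqrt{r'}|$ in total variation. Hence
$$
K_j''(r)\le C\sqrt{N/r}.\tag{A4}
$$

**One more row.** Let $r$ be bounded away from zero. By (A4), and because posterior samples have marginal law $\pi_m$, two such samples satisfy, in $L^1$,
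$$
|w^1|^2/N=v+o(1),\qquad w^1\cdot w^2/N=\hat p+o(1),\qquad w^1\cdot\hat w/N=\hat p+o(1).\tag{A5}
$$
The next row has conditional density $W(g)=\langle\rho_{j+1}(g|x)\rangle$. Compare it with
$$
\tilde W(g)=\mathbb E_z\exp\ell_{j+1}\big(g\cdot\hat w/\sqrt N+\sqrt{(v-\hat p)_+}\,z\big).
$$
Each term in the expansion of $\mathbb E_g(W-\tilde W)^2$ is an average of two-dimensional Gaussian integrals. By (A5), they all have variances $v+o(1)$ and covariance $\hat p+o(1)$. So this mean square is $o(1)$. Both densities have bounded moments of every order, and therefore
$$
N(K_{j+1}-K_j)(r)=\mathbb E[W\log W]=\mathbb E\,\Psi_{j+1}(\hat p)+o(1).\tag{A6}
$$
The left side lies in $[0,C]$ for every $r\ge0$.

**Proposition 4.** *We have $K_M(0)\ge\Delta-o(1)$, and for $0\le r\le1$,*
$$
K_M(r)\le\sup_{0\le p\le v}\big[rp/2+\bar\Psi(p)-\psi^*(p)\big]+o(1).
$$

*Proof.* Fix a small $\theta>0$.

*Lower bound.* Fix $p$. Put $k_\mu=\Psi_\mu'(p)$ and $r_j=\theta+\frac2N\sum_{\mu>j}k_\mu$. By (A6), the tangent inequality for $\Psi_{j+1}$ at $p$, and (A4),
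$$
N\big[K_{j+1}(r_{j+1})-K_j(r_j)\big]\ge\Psi_{j+1}(p)-k_{j+1}p-o(1).
$$
Summing gives $K_M(\theta)\ge\bar\Psi(p)-\psi^*(p)-o(1)$. Since $K_M'\le1/2$, we can let $\theta\to0$.

*Upper bound.* Define
$$
V_j(r)=\theta\log\sum_{p\in\theta\mathbb Z\cap[0,v]}\exp\frac1\theta\Big[\frac{rp}2+\frac1N\sum_{\mu\le j}\Psi_\mu(p)-\psi^*(p)\Big].
$$
Then $V_0\ge\psi-\theta r/2$ and $0\le V_j''\le1/\theta$. Jensen's inequality gives $N(V_{j+1}-V_j)\ge\Psi_{j+1}(2V_j')$.

Let $\tilde V_j=V_j+\theta r+\theta/r$ and $d_j=\sup_{r>0}(K_j-\tilde V_j)$, so that $d_0\le0$. The supremum $d_{j+1}$ is attained at some $r_*\in[c\theta,C/\theta]$. This point also attains $d_j$ up to $C/N$. Thus, with $\tau=N^{-1/10}$,
$$
K_j(r_*+t)-K_j(r_*)\le t\,\tilde V_j'(r_*)+o(\tau)\qquad(|t|\le2\tau).
$$
By convexity, $K_j'=\tilde V_j'(r_*)+o(1)$ on $[r_*,r_*+\tau]$. Since $\hat w_r$ is a martingale, $\mathbb E|\hat w_r-\hat w_{r_*}|^2=o(N)$ on this interval.

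Now $d\log Z_{j,r}=\hat w_r\cdot d\tilde B_r+\frac12|\hat w_r|^2dr$ for a Brownian motion $\tilde B$. Hence, in $L^1$,
$$
\hat p_{r_*}=\frac2{N\tau}\big(\log Z_{j,r_*+\tau}-\log Z_{j,r_*}\big)+o(1).
$$
By (A3), $\hat p_{r_*}$ concentrates around its mean, which is at most $2V_j'(r_*)+2\theta+o(1)$. Then (A6) gives $N(d_{j+1}-d_j)\le C\theta+o(1)$, so $d_M\le C\theta+o(1)$. Evaluate this at $\max(r,\sqrt\theta)$, use that $K_M$ is nondecreasing, and let $\theta\to0$. $\square$

**Lemma 5.** *Suppose $|\hat m-m|_\infty\le\eta\le1$ and, for standard Gaussian rows,*
$$
\mathbb E\log Z'\ge-\eta N,\qquad Z'=\sum_x\pi_{\hat m}(x)\prod_\mu\rho_\mu(g^\mu|x).
$$
*Then $\Delta\le C\eta^{1/4}+o(1)$.*

*Proof.* Draw a standard Gaussian $G$, and then $x$ proportionally to the terms of $Z'$. This joint law has relative entropy $-\mathbb E\log Z'\le\eta N$ with respect to the planted model with prior $\pi_{\hat m}$.

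By the chain rule and (F1), we can couple $G$ to a matrix $G'$ planted at $x$ with $\mathbb E\|G-G'\|_F^2\le2\eta N$. For Gaussian rows, $\mathbb E\log Z_{M,0}\le0$ by Jensen's inequality. The gradient bound above then gives $\mathbb Ek(x)\le C\sqrt\eta N$.

By (F3), $x$ can be coupled to a sample of $\pi_m$ with mean Hamming distance at most $C\sqrt\eta N$. So (A2) gives $K_M(0)\le C\eta^{1/4}$. Apply Proposition 4. $\square$

## Appendix B: Details of the analysis for the binary perceptron

### 1. Setting the problem and the notation

We prove Theorem 1 with $4\varepsilon$ in place of $\varepsilon$, so now $\varepsilon<1/12$. With high probability $\|A\|\le3$ and $\max_i\sum_\mu G_{\mu i}^4\le CN$. We assume both bounds.

For a margin $\kappa\in[-1,1]$, let $T_\kappa$ and $\Delta_\kappa$ be defined with $a=Am-\kappa\mathbf 1$. Given $\tilde x$ and $S\in[-1,1]$, put
$$
U_\kappa(x)=\sum_\mu u\big((Ax)_\mu-\kappa\big),\qquad P(x)=\frac N{\varepsilon^2}\Big(\frac{\tilde x\cdot x}N-S\Big)^2,
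$$
$$
Z_\kappa(h)=\sum_xe^{U_\kappa(x)-P(x)+h\cdot x},\qquad F_\kappa=\frac1N\log Z_\kappa(0).
$$
Let $\nu_h$ be the corresponding Gibbs measure, and set
$$
J_h(m)=NT_\kappa(m)-P(m)+h\cdot m .
$$

Call $h$ *$\lambda$-regular* if the mean $m$ of $\nu_h$ satisfies
$$
\log\mathbb E_{\nu_h}e^{d\cdot(x-m)}\le\lambda|d|^2/2\quad\text{for all }d\in\mathbb R^N.\tag{B1}
$$
The covariance of $\nu_h$ is then at most $\lambda I$.

*Every field $h_0$ is within $1/\lambda$, in supremum norm, of a $\lambda$-regular field.* Indeed, let $h$ maximize $\log Z_\kappa(h)-\lambda|h-h_0|^2/2$. Stationarity gives $m=\lambda(h-h_0)$, and maximality gives (B1). This is local entropy maximization with a continuous reference.

Below, "uniformly" means with probability tending to one, for all $\tilde x,S,\kappa$ at once.

### 2. Tuples of replicas

Fix a large integer $n$. The constants $C,c$ do not depend on $n$ or $\lambda$. Let $\hat m$ be a nearest point to $m$ with coordinates in $\{-1+(2j-1)/n:1\le j\le n\}$.

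For a tuple $X=(x^1,\dots,x^k)$ with $k\le2n$, let $Y$ be the matrix with columns $(x^j-\hat m)/\sqrt N$. Call $X$ *spread* if $\|Y\|\le3$.

The permutations of coordinates that preserve $\hat m$ and $\tilde x$ act on tuples. An orbit is determined by the frequencies of the vectors $(\hat m_i,\tilde x_i,x_i^1,\dots,x_i^k)$, so the number of orbits is polynomial in $N$. For a nonempty union $\mathcal A$ of orbits of spread $k$-tuples, define
$$
\Lambda(\mathcal A;G)=\log\sum_{X\in\mathcal A}\exp\sum_{\mu,j}\ell_\mu\big((GY)_{\mu j}\big).
$$
Here the parameters $(a,v)$ of the $\ell_\mu$ are free. The symbol $\bar\Lambda(\mathcal A)$ denotes the mean over a fresh Gaussian matrix, with all parameters fixed.

By (A1), $|\nabla\Lambda|\le C\sqrt n(\sqrt N+\|G\|)$. Since $\mathbb Ee^{c\|G\|^2}\le e^{CN}$, (F2) gives
$$
\mathbb P\big(|\Lambda-\bar\Lambda|\ge Ct\sqrt n\,N\big)\le e^{-tN}\qquad(t\ge1).\tag{B2}
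$$
By Jensen's inequality, (A1) and Lemma 3, *adding or deleting one row changes $\bar\Lambda$ by at most $Cn$.*

**Lemma 6.** *With high probability, for all $\tilde x$, $\hat m$, $|a|\le4\sqrt N$, $v$ and $\mathcal A$,*
$$
|\Lambda(\mathcal A;G)-\bar\Lambda(\mathcal A)|\le C\sqrt n\log n\;N .
$$

*Proof.* By (A1), rounding $(a,v)$ to mesh $1/n$ changes $\Lambda$ by at most $C(N+\sqrt N\|G\|)$. There are at most $e^{CN\log n}$ choices of rounded parameters and of a single orbit. Apply (B2) and a union bound. For a union of orbits, $\Lambda$ is the maximum over its orbits up to $o(N)$. By (B2), the same holds for $\bar\Lambda$ up to $C\sqrt nN$. $\square$

Now take $a=Am-\kappa\mathbf 1$, $v=1-|m|^2/N$ and $|h|\le\sqrt N$. For spread tuples,
$$
\sum_j\big[U_\kappa(x^j)+h\cdot x^j\big]=\sum_{\mu,j}\ell_\mu\big((GY)_{\mu j}\big)+k\Big[\sum_\mu\mathcal E(a_\mu,v)+h\cdot m\Big]+O(\sqrt nN).\tag{B3}
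$$
Indeed, the linear term is $(h+A^\top b)\cdot\sum_j(x^j-m)$, and its two factors have norms at most $C\sqrt N$ and $C\sqrt{nN}$. Replacing $m$ by $\hat m$ inside $\ell_\mu$ costs $O(N)$.

### 3. Pure states are bounded by the Bethe entropy

**Lemma 7.** *Fix $\lambda,\eta>0$. Uniformly, every law $Q$ on $\{\pm1\}^N$ with mean $m$ and covariance at most $\lambda I$ satisfies*
$$
\mathrm{Ent}(Q)+\mathbb E_QU_\kappa\le NT_\kappa(m)+\eta N,
$$
*where $\mathrm{Ent}$ is the Shannon entropy.*

*Proof.* Draw $n$ independent samples. Since $\sum_{i,k}|\mathrm{Cov}(x_i,x_k)|\le\lambda N^{3/2}$, each frequency defining their orbit has variance $O_{n,\lambda}(N^{-1/2})$. Let $\mathcal G$ be the set of tuples whose frequencies are all within $N^{-1/8}$ of their means. Then $Q^{\otimes n}(\mathcal G)=1-o(1)$.

On $\mathcal G$ we have $Y^\top Y=vI+N^{-1}|m-\hat m|^2\mathbf 1\mathbf 1^\top+o(1)$. Therefore
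$$
\|Y^\top Y-vI\|_*\le2/n,\qquad\|Y\|\le2.\tag{B4}
$$
Every orbit $\mathcal O\subseteq\mathcal G$ satisfies
$$
-o(N)\le\log|\mathcal O|-n\sum_is(m_i)\le CN\log n.\tag{B5}
$$
This follows from Stirling's formula. Use concavity of entropy for the lower bound. For the upper bound use subadditivity, and the fact that $m_i$ varies by at most $2/n$ among coordinates with the same $\hat m_i$.

By (B4), Lemma 3 and Jensen's inequality,
$$
\bar\Lambda(\mathcal O)\le\log|\mathcal O|+CN.\tag{B6}
$$
Since $|U_\kappa|\le CN$, the Gibbs variational principle gives
$$
n\big[\mathrm{Ent}(Q)+\mathbb E_QU_\kappa\big]\le\log\sum_{X\in\mathcal G}e^{\sum_jU_\kappa(x^j)}+o(N).
$$
Apply (B3), Lemma 6, (B6) and (B5). Then divide by $n$ and take $n$ large. $\square$

### 4. Regular states attain the Bethe entropy

**Proposition 8.** *Fix $\lambda,\eta>0$. Uniformly, if $h$ is $\lambda$-regular, $|h|\le\sqrt N$, and $m$ is the mean of $\nu_h$, then*
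$$
|\log Z_\kappa(h)-J_h(m)|\le\eta N,\qquad\Delta_\kappa(m)\le\eta .
$$

*Proof.* Form $\mathcal G$ for $Q=\nu_h$. Choose an orbit $\mathcal O\subseteq\mathcal G$ with $\nu_h^{\otimes n}(\mathcal O)\ge e^{-o(N)}$. Each $P(x^j)$ is constant on $\mathcal O$ and equals $P(m)+o(N)$.

*Step 1: two tuples rarely overlap.* Let $\mathcal P$ be the set of pairs $(X,X')\in\mathcal O^2$ with $\|Y^\top Y'\|_F^2\ge n^{3/4}$. It is a union of orbits of spread $2n$-tuples. If it is empty, the conclusion of this step is trivial.

Fix $X\in\mathcal O$ and draw $X'\sim\nu_h^{\otimes n}$. The mean of $Y^\top Y'$ has Frobenius norm at most $2$. By (B1), each unit linear functional of this matrix is sub-Gaussian with variance proxy $4\lambda/N$. A net of the unit sphere in $\mathbb R^{n\times n}$ gives
$$
\nu_h^{\otimes2n}(\mathcal P)\le e^{-cn^{3/4}N/\lambda}\,\nu_h^{\otimes n}(\mathcal O)^2 .
$$
For large $n$, (B3) and Lemma 6 turn this into
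$$
\bar\Lambda(\mathcal P)\le2\bar\Lambda(\mathcal O)-cn^{3/4}N/\lambda .
$$

From now on freeze all parameters and use a fresh Gaussian matrix $G'$. Put $\varphi_\mu(\zeta)=\exp\sum_j\ell_\mu(\zeta_j)$. Let $\langle\cdot\rangle_\mu$ be the Gibbs average on $\mathcal O$ associated with $\Lambda(\mathcal O;G')$, with row $\mu$ deleted. By (B2), with probability $1-o(1)$, two samples from this measure lie in $\mathcal P$ with probability at most $e^{-N}$.

*Step 2: restoring one row is cheap.* Condition on the other rows, in the event just described. Let $W_\mu(g)=\langle\varphi_\mu(Y^\top g)\rangle_\mu$. Outside $\mathcal P$ we have $\|Y^\top Y'\|_*\le n^{7/8}$. So Lemma 3 and (B4) give
$$
|\log\mathbb EW_\mu|\le C,\qquad\log\mathbb EW_\mu^2\le Cn^{15/16}.
$$
By convexity of $t\mapsto\log\mathbb EW_\mu^t$,
$$
\log\mathbb EW_\mu^t\ge-Cn^{15/16}\qquad(0<t<1).\tag{B7}
$$

Next put $\Xi(g)=n+\log\langle e^{|Y^\top g|^2/20}\rangle_\mu$, so that $\mathbb Ee^{\Xi}\le e^{Cn}$. Let $R^2$ be the mean of $|Y^\top g|^2$ after tilting by $\varphi_\mu/W_\mu$. By (A1) and Jensen's inequality, the relative entropy of this tilt is at most $C(\sqrt nR+\Xi)$. The Gibbs variational principle gives $R^2/20\le C(\sqrt nR+\Xi)$, so $R^2\le C\,\Xi$. Hence $|\nabla\log W_\mu|^2\le C\,\Xi$.

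By (F2), for small $t$,
$$
\log\mathbb EW_\mu^t\le t\,\mathbb E\log W_\mu+Cnt^2 .
$$
Taking $t=n^{-1/32}$ in this bound and in (B7) gives $\mathbb E\log W_\mu\ge-Cn^{31/32}$. Off the event of Step 1, the conditional mean is at least $-Cn$. So the bound also holds unconditionally.

*Step 3: from one row to all rows.* Sample $X$ from the full Gibbs measure on $\mathcal O$. By permutation symmetry its marginal law is uniform. The rows are independent, so the chain rule gives the following form of Han's inequality [20]:
$$
I(X;G')\le\sum_\mu I\big(X;g^\mu\mid G'_{-\mu}\big).
$$
The left side equals $\sum_\mu\mathbb E\log\varphi_\mu-\bar\Lambda(\mathcal O)+\log|\mathcal O|$. The $\mu$-th term on the right is at most the mean relative entropy of the Gibbs measure with respect to its version without row $\mu$. This equals $\mathbb E\log\varphi_\mu-\mathbb E\log W_\mu$. Therefore
$$
\bar\Lambda(\mathcal O)-\log|\mathcal O|\ \ge\ \sum_\mu\mathbb E\log W_\mu\ \ge\ -Cn^{31/32}N.\tag{B8}
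$$

*Step 4: conclusion.* By (B5), (B6) and (B8), $\bar\Lambda(\mathcal O)=n\sum_is(m_i)+O(n^{31/32}N)$. The orbit carries a fraction $e^{-o(N)}$ of $Z_\kappa(h)^n$. So (B3) and Lemma 6 give
$$
\log Z_\kappa(h)=J_h(m)+O(n^{-1/32}N).
$$

For the defect, use the identity
$$
\log\pi_{\hat m}(x)=-\sum_is(\hat m_i)+\tanh^{-1}(\hat m)\cdot(x-\hat m).
$$
It shows that $\sum_j\log\pi_{\hat m}(x^j)=-n\sum_is(m_i)+O(\sqrt n\log n\,N)$ on $\mathcal O$. Also $c_\mu(|x^j-m|^2/N)=O(1/n)$ there. Restrict the sum $(Z')^n$ to $\mathcal O$, with $Z'$ as in Lemma 5. This gives $\mathbb E\log Z'\ge-Cn^{-1/32}N$. Lemma 5 finishes the proof for large $n$. $\square$

### 5. Regular states are BP fixed points

**Proposition 9.** *Fix $\lambda\ge1$ and $\eta>0$. Uniformly, if $h$ is $\lambda$-regular and $|h|\le\sqrt N/2$, then the mean $m$ of $\nu_h$ satisfies $|\nabla J_h(m)|_1\le\eta N$.*

*Proof.* We first bound variances from below, for any field of norm at most $\sqrt N$.

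Let $\partial_i$ be half the difference between the values at $x_i=1$ and $x_i=-1$. Put $\phi_i=\partial_i(U_\kappa-P+h\cdot x)$, $t_i=\tanh\phi_i$ and $H_{ik}=\partial_i\phi_k$. Taylor expansion gives $\phi_i=h_i+(A^\top u')_i+O(1)$, so $|\phi|^2\le CN$. For $i\ne k$, pattern $\mu$ contributes to $H_{ik}$ the amount
$$
A_{\mu i}A_{\mu k}\big[u''-u'''\,(A_{\mu i}x_i+A_{\mu k}x_k)+O(A_{\mu i}^2+A_{\mu k}^2)\big],
$$
with derivatives evaluated at $(Ax)_\mu-\kappa$.

After summing over $\mu$, the first two terms give matrices of bounded norm, because $\|A\|$ and $\|(A_{\mu i}^2)\|_F$ are bounded. The remainder and the contribution of $P$ have entries $O(1/N)$. So $\|H\|\le C$. Since $\partial_it_k=(1-t_k^2)H_{ik}+O(H_{ik}^2)$, Schur's test also gives $\|(\partial_it_k)\|\le C$.

For $d\in\mathbb R^N$ let $R=\sum_id_i(x_i-t_i)$. Conditioning on all spins but one, as in [21], we get
$$
\langle R^2\rangle=\sum_id_i\langle(1-t_i^2)\partial_iR\rangle\le C|d|^2,\qquad\mathrm{Cov}(d\cdot x,R)=\sum_id_i^2\langle1-t_i^2\rangle .
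$$
Moreover $1-m_i^2\ge\langle1-t_i^2\rangle\ge e^{-2\langle|\phi_i|\rangle}$. It follows that $|\tanh^{-1}m|\le C\sqrt N$ and
$$
\mathrm{Var}(d\cdot x)\ge\frac c{|d|^2}\Big(\sum_id_i^2e^{-2\langle|\phi_i|\rangle}\Big)^2.\tag{B9}
$$

Take $d=-\nabla J_h(m)$, so that $|d|\le C\sqrt N$. Suppose $|d|_1>\eta N$. Then a positive fraction of the $|d_i|$ exceed $\eta/2$. Since $\sum_i\langle|\phi_i|\rangle^2\le CN$, the right side of (B9) is at least $2c_1N$, for some $c_1=c_1(\eta)>0$. For small $\tau>0$ this gives
$$
\log Z_\kappa(h+\tau d)\ge\log Z_\kappa(h)+\tau d\cdot m+c_1\tau^2N .
$$

Let $h'$ be $\lambda'$-regular and within $1/\lambda'$ of $h+\tau d$, where $1/\lambda'\le c_1\tau^2/8$. Let $m'$ be its mean, and put $\mathsf K=\mathrm{KL}(\nu_{h'}\|\nu_h)$. By (B1) and the last display,
$$
\frac{|m'-m|^2}{2\lambda}\le\mathsf K\le\tau\,d\cdot(m'-m)-\tfrac12c_1\tau^2N .
$$
Consequently
$$
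|m'-m|\le C\lambda\tau\sqrt N,\qquad\mathsf K\le C\lambda\tau^2N,\qquad d\cdot(m'-m)\ge c_1\tau N/2 .
$$

Apply Proposition 8 to $h$ and to $h'$, with accuracy $\tau^2$. This gives $J_h(m')-J_h(m)\ge-\mathsf K-2\tau^2N$. On the other hand, by Appendix A 1, $J_h$ is a concave function plus a function with bounded Hessian. Therefore
$$
J_h(m')-J_h(m)\le-d\cdot(m'-m)+C|m'-m|^2\le-\tfrac12c_1\tau N+C\lambda^2\tau^2N .
$$
The two bounds contradict each other for small $\tau$. $\square$

### 6. The test gives a lower bound

**Proposition 10.** *For every $\eta>0$ there is $\delta_0>0$ such that, with high probability, the following holds for all $\tilde x$ and $m$. If $\Delta(m)\le\delta_0$ and $S=\tilde x\cdot m/N$, then $F_0\ge T(m)-\eta$.*

*Proof.* Let $\mathcal A$ be the set of all spread $n$-tuples. On $\mathcal A$ we have $\sum_jP(x^j)\le CN$. By (B3) and Lemma 6, it suffices to show, for large $n$, that
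$$
\bar\Lambda(\mathcal A)\ge n\sum_is(m_i)-\eta nN/2 .
$$

Fix a small $\theta>0$. We can delete at most $2\theta N$ rows so that $\bar\Psi$ becomes at most $(1-\theta)\bar\Psi+o(1)$. A random choice works, because the $\Psi_\mu$ are uniformly Lipschitz.

Consider the planted model on the remaining rows. Proposition 4 gives, for $r\le1$,
$$
K(r)\le\delta_0+\theta\psi(r/\theta)+o(1)\le\delta_0+r^2/(4\theta)+o(1).
$$
At $r=\sqrt{\delta_0}$, convexity gives $\mathbb E\hat p\le2K(2r)/r\le C\sqrt{\delta_0}/\theta+o(1)$. By (A5), the same bound holds for
$$
\mathbb E\big\langle(w^1\cdot w^2/N)^2\big\rangle=N^{-2}\,\mathbb E\|\langle ww^\top\rangle\|_F^2 .
$$
By conditional Jensen's inequality it then holds at $r=0$ too.

Take $\delta_0$ small in terms of $n$ and $\theta$. With probability at least $0.99$, $n$ posterior samples at $r=0$ form a spread tuple, and each satisfies
$$
|w|^2/N=v+o(1),\qquad-\log\pi_m(x)=\sum_is(m_i)+o(N).
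$$
So with planted probability at least $1/2$, three things hold. These tuples have posterior mass at least $1/2$, the likelihood ratio is at least $1/10$, and $\|G\|\le C\sqrt N$. On this event, for the remaining rows,
$$
\Lambda(\mathcal A;G)\ge n\sum_is(m_i)-CN .
$$

The planted law has relative entropy at most $N$. The event therefore has Gaussian probability at least $e^{-3N}$. By (B2), $\bar\Lambda(\mathcal A)\ge n\sum_is(m_i)-C\sqrt nN$ for the remaining rows. Restoring the deleted rows costs at most $C\theta nN$. Choose $\theta$ small and $n$ large. $\square$

### 7. Hard constraints

We use two known facts. Both hold with high probability, with constants that depend only on $\alpha\in(0,1)$.

- **Kashin's theorem** [22], in dual form. There is $c_0\in(0,1]$ such that $A[-1,1]^N$ contains the Euclidean ball of radius $c_0\sqrt N$ in $\mathbb R^M$.
- **Rounding** [16, Lemma 6], a discrepancy bound in the manner of Spencer. Fix $0<t<1/4$. For every $x'\in[-1,1]^N$ with $1-|x'|^2/N\le t$, there is $x''\in\{\pm1\}^N$ with $|x''-x'|\le\sqrt{tN}+O(1)$ and $\min_\mu(A(x''-x'))_\mu\ge-C_0\sqrt t\log^2(e/t)-o(1)$.

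**Lemma 11.** *There is $\kappa_*=\kappa_*(\alpha,\varepsilon)>0$, independent of $\sigma$, with the following property. For each $\sigma\in(0,1]$, uniformly in $\tilde x$ and $S$, if $F_0\ge2\varepsilon$ then $F_{\kappa_*}\ge F_0-\varepsilon$.*

*Proof.* Suppose $0\le\kappa\le c_0/4$ and $F_\kappa\ge\varepsilon$. Take a $\lambda$-regular $h$ with $|h|_\infty\le1/\lambda$ and mean $m$. We use the previous results with $\lambda$ large and $\eta$ small.

Proposition 8 gives $T_\kappa(m)\ge\varepsilon/2$. Since $\mathcal E\le0$ and $s(t)\le\sqrt{1-t^2}$, we get $v\ge\varepsilon^2/4$. Hence $|f_v''|\le4/\varepsilon^2$, whatever $\sigma$ is.

Choose $x^\circ\in[-1,1]^N$ with $Ax^\circ=c_0\mathbf 1$. By Proposition 9, $\nabla J_h(m)\cdot(x^\circ-m)\le N$. The entropy term in this product is at least $-N$, because $(1-|t|)\,|\tanh^{-1}t|\le1$. The terms from $f_v''$, $P$ and $h$ have total modulus at most $18N/\varepsilon^2$. It follows that
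$$
\sum_\mu b_\mu(c_0-\kappa-a_\mu)\le20N/\varepsilon^2 .
$$

If $a_\mu\le c_0/2$, the summand is at least $c_0b_\mu/4$. If $a_\mu>c_0/2$, concavity gives
$$
a_\mu b_\mu\le-2\mathcal E(a_\mu/2,v)\le-2\mathcal E(c_0/4,v).
$$
The right side is bounded in terms of $c_0$ alone, since for $a>0$
$$
e^{\mathcal E(a,v)}=\mathbb E\Big[\Phi\Big(\frac{a+\sqrt vz}\sigma\Big)e^{-b\sqrt vz}\Big]\ge\tfrac12\,\mathbb P(-a\le z\le0).
$$
Thus $\sum_\mu b_\mu\le LN$, with $L=L(\alpha,\varepsilon)\ge1$.

Proposition 8 and convexity of $P$ give $\mathrm{Ent}(\nu_h)+\langle U_\kappa\rangle\ge NT_\kappa(m)-\eta N$. Apply Lemma 7 to the same measure at margin $\kappa-t$. By concavity $T_{\kappa-t}(m)\le T_\kappa(m)+Lt$, so
$$
\langle U_{\kappa-t}-U_\kappa\rangle\le(Lt+2\eta)N .
$$
Also $U_{\kappa+t}+U_{\kappa-t}-2U_\kappa\ge-Nt^2/\sigma^2$. Jensen's inequality now gives
$$
F_{\kappa+t}\ge F_\kappa-Lt-t^2/\sigma^2-2\eta-2/\lambda\ \ge\ F_\kappa-2Lt,
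$$
provided $t\le\sigma^2/2$ and $\eta,1/\lambda\le t/8$. Iterate this in finitely many equal steps from $0$ to $\kappa_*=\min\big(c_0/4,\varepsilon/(2L)\big)$. $\square$

### 8. Proof of Theorem 1

Choose $\theta=\theta(\alpha,\varepsilon)>0$ so small that $10\theta\le\varepsilon$, Hamming balls of radius $5\theta N$ have at most $e^{\varepsilon N}$ points, and the rounding loss for $t=4\theta$ is below $\kappa_*/4$. Require $\sqrt2\,\sigma\le c_0\theta$.

**Part (a).** Take $\delta_0$ from Proposition 10 with $\eta=\varepsilon$. We may assume $T(m)\ge3\varepsilon$, since otherwise the claim is trivial. Proposition 10 and Lemma 11 give $F_{\kappa_*}\ge T(m)-2\varepsilon\ge\varepsilon$.

All terms of $Z_{\kappa_*}(0)$ are at most $1$, and those below $e^{-N}$ sum to at most $1$. So at least $e^{NF_{\kappa_*}}-1$ configurations have $P(x)\le N$ and $U_{\kappa_*}(x)\ge-N$. Since $\Phi(t)\le e^{-t^2/2}$ for $t\le0$, each of them satisfies
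$$
|\tilde x\cdot x/N-S|\le\varepsilon,\qquad|(\kappa_*\mathbf 1-Ax)_+|\le\sigma\sqrt{2N}.
$$

By Kashin's theorem there is $x^\circ\in[-1,1]^N$ with $\theta Ax^\circ=(1-\theta)(\kappa_*\mathbf 1-Ax)_+$. The point $x'=(1-\theta)x+\theta x^\circ$ has $Ax'\ge\kappa_*/2$ and $1-|x'|^2/N\le4\theta$. Rounding it gives an exact solution within $5\theta N$ flips of $x$.

Each solution arises from at most $e^{\varepsilon N}$ configurations. Hence
$$
\mathscr S(\tilde x,[S-2\varepsilon,S+2\varepsilon])\ge T(m)-4\varepsilon .
$$

**Part (b).** The probability that some $x$ has more than $\varepsilon N/2$ entries of $Ax$ in $[0,\sqrt\sigma]$ is at most $4^N\sigma^{\varepsilon N/4}$. For small $\sigma$ this tends to zero. Every solution then has
$$
U_0(x)\ge-\tfrac12\varepsilon N\log2+N\log\Phi(\sigma^{-1/2})\ge-\varepsilon N .
$$
If some solution has overlap $S$, it follows that $F_0\ge\mathscr S(\tilde x,\{S\})-\varepsilon$.

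Take a $\lambda$-regular $h$ with $|h|_\infty\le1/\lambda$ and mean $m$. Apply Propositions 8 and 9 with $\eta+2/\lambda\le\min(\delta,\varepsilon)$. Then $\Delta(m)\le\delta$, and (1) holds with
$$
\gamma=-2(\tilde x\cdot m/N-S)/\varepsilon^2,\qquad|\gamma|\le4/\varepsilon^2 .
$$
Furthermore,
$$
T(m)-P(m)/N\ge\mathscr S(\tilde x,\{S\})-2\varepsilon .
$$
Since $T(m)\le\log2$ and $\varepsilon<1/12$, this forces $P(m)\le N$, that is, $|\tilde x\cdot m/N-S|\le\varepsilon$. $\square$

## Appendix C: Proof of Theorem 2

Constants here depend only on $\gamma$ and $y$. Give $(\tilde x,x^1,\dots,x^y)\in\{\pm1\}^N\times\mathcal X^y$ the weight $\exp(\gamma\tilde x\cdot\sum_ax^a)$. The marginal of $\tilde x$ is the ensemble in the theorem. Given the replicas, the $\tilde x_i$ are independent with means $t_i=\tanh(\gamma\sum_ax_i^a)$, and these are bounded away from $\pm1$.

Fix $i$ and let
$$
q=\mathbb E[\tilde x_i\mid\tilde x_{-i}]=\mathbb E[t_i\mid\tilde x_{-i}].
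$$
Let $q^{(j)}$ be its value after $\tilde x_j$ is replaced by an independent uniform sign. Put $R=\sum_{j\ne i}t_j(\tilde x_j-t_j)/(1-t_j^2)$, so that $\mathbb ER^2\le CN$. Averaging over $\tilde x_j$ given the other variables, and then using orthogonality of conditional expectations, we get
$$
\mathbb E\big[(t_i-q)^2R\big]=\sum_{j\ne i}\mathbb E\big[(t_i-q)^2-(t_i-q^{(j)})^2\big]=-\sum_{j\ne i}\mathbb E(q-q^{(j)})^2 .
$$
The last sum is therefore at most $C\sqrt N$.

Put $e_i=e^{-2\gamma\tilde x_ix_i}$. Flipping $\tilde x_j$ changes $\tanh^{-1}q$ by
$$
\pm\frac y2\log\frac{\langle e_ie_j\rangle_{\tilde x}}{\langle e_i\rangle_{\tilde x}\langle e_j\rangle_{\tilde x}} .
$$
We have $|\mathrm{Cov}(e_i,e_j)|=\sinh^2(2\gamma)\,|\mathrm{Cov}(x_i,x_j)|$ and $|q|\le\tanh(\gamma y)$. So the flip changes $q$ by at least $c\,|\mathrm{Cov}(x_i,x_j)|$. Hence $\sum_{j\ne i}\mathbb E\,\mathrm{Cov}(x_i,x_j)^2\le C\sqrt N$. Sum over $i$ and add the diagonal terms, which total at most $N$. $\square$
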